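\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}
\begin{document}

\title{A note on product restrictions, electrical networks and divergence
of the Wald statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dufour, Renault and Zinde-Walsh (2019) exhibit three product restrictions
whose Wald statistic diverges under the null. This note shows that the
hypotheses about products which behave in this way are exactly those that are
not read-once formulas. In a Gaussian recursive model, the Wald test that all
path effects vanish is uniformly asymptotically valid if the path diagram is
series-parallel, and has asymptotic size one otherwise. The usual model with
two serial mediators is of the second kind.
\end{abstract}

\section{The set-up and two examples of divergence}

Consider a hypothesis on $\theta\in\mathbb{R}^p$ of the form
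\[
H_0:\quad g_l(\theta)=\prod_{i=1}^p\theta_i^{a_{li}}=0,\qquad l=1,\dots,q,
\]
where $A=(a_{li})$ is a matrix of non-negative integers with no zero row.
Every hypothesis assembled from statements $\theta_i=0$ by ``and'' and ``or''
can be written in this way. Let $\bar\theta$ be the true value,
$G=\partial g/\partial\theta'$, and $\one$ a vector of ones.

\textbf{Assumption 1.} \emph{For a positive definite $V$ we have
$\sqrt T(\hat\theta_T-\bar\theta)\to_d Y\sim N(0,V)$, and the positive
definite matrices $\hat V_T$ satisfy $\hat V_T\to_p V$.}

\textbf{Assumption 2.} \emph{The linear system $A\alpha=\one$ has a solution.}

The Wald statistic is
\[
W_T=T\,g(\hat\theta_T)'\big[G(\hat\theta_T)\hat V_TG(\hat\theta_T)'\big]^{-}
g(\hat\theta_T).
\]
The usual requirement that $G$ have rank $q$ almost everywhere means that
$\rank A=q$, and implies Assumption 2. The weaker assumption admits redundant
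restrictions, provided that $W_T$ does not depend on the choice of generalized
inverse. Systems for which it does depend on that choice are not treated here.

We say that $W_T$ \emph{diverges at rate $T$} if $W_T/T$ converges in
distribution to an almost surely positive limit.

\textbf{Example 1. The restrictions of Dufour et al.\ (2019).}

\emph{For $xy=xw=yz=0$ with $\hat V_T=I$, writing $x,y,z,w$ also for the
estimates,}
\begin{equation}\label{ex1}
W_T=T\,\frac{(x^2+z^2)(y^2+w^2)}{x^2+z^2+y^2+w^2}.
\end{equation}
\emph{At the null point $x=y=0$, $z=w=1$ we get $W_T/T\to_p1/2$.}

\textbf{Example 2. Two serial mediators.}

\emph{A cause $X_s$ acts on an outcome $X_t$ through mediators $X_1,X_2$
(Hayes, 2013):}
\[
X_1=xX_s+\varepsilon_1,\quad X_2=zX_s+mX_1+\varepsilon_2,\quad
X_t=\delta X_s+wX_1+yX_2+\varepsilon_t .
\]
\emph{The three specific indirect effects vanish when $xmy=xw=yz=0$. We shall
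see that their joint Wald statistic diverges when $x=y=0$ and $zmw\neq0$.}

Which product restrictions diverge somewhere on the null, and when can the
usual critical values be trusted?

Earlier work treats one restriction, or one null point at a time. For $q=1$
the limit at a null point is $\chi^2_1/\gamma^2$ for every $V$, where $\gamma$
counts the vanishing factors with multiplicity. This follows from Pillai and
Meng (2016, Theorem 2.1), who completed work of Glonek (1993) and Drton and
Xiao (2016). For polynomial systems, Dufour et al.\ (2013, 2025) find the limit
at points where, after a non-singular linear transformation of $g$, the lowest
degree terms have a Jacobian of rank $q$. This is the FRALD-T property of
Dufour et al.\ (2019). We know of no earlier classification of the systems
whose statistic is bounded at every null point.

\section{Cuts and the read-once property}

The \emph{support} of $g_l$ is $P_l=\{i:a_{li}>0\}$. A \emph{cut} is a set of
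indices that meets every support. The \emph{zero set} of $\theta$ is
$\{i:\theta_i=0\}$, and $H_0$ says that it is a cut. The null is therefore a
union of coordinate subspaces, one for each minimal cut. ``Minimal'' always
refers to inclusion.

The restrictions are in \emph{standard form} if all exponents are $0$ or $1$
and no support contains another. Each hypothesis has one standard form,
consisting of the products over its minimal supports.

\textbf{Definition (read-once).} \emph{$H_0$ is read-once if it can be
assembled by ``and'' and ``or'' from the statements $\theta_i=0$, each used at
most once.}

For instance, $xy=xw=0$ is read-once, since it says ``$x=0$ or ($y=0$ and
$w=0$)''. We use the following theorem on monotone Boolean functions, due to
Gurvich (1977); a proof is also given by Karchmer et al.\ (1993).

\textbf{Gurvich's theorem.} \emph{$H_0$ is read-once if and only if every
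minimal support and every minimal cut have exactly one element in common.}

\textbf{Example 3 (Examples 1 and 2 continued). The read-once property fails.}

\emph{In both examples $\{x,y\}$ is a minimal cut, and the first restriction
contains both of its elements.}

\section{Divergence where the read-once property fails}

We begin with three auxiliary results; all proofs are in Section 5. Write
$u\circ v$ for the componentwise product, $\|v\|_U^2=v'U^{-1}v$, and $\one_S$
for the indicator vector of $S$. A \emph{solution} always means a solution of
$A\alpha=\one$. A set $S$ \emph{carries} a vector if the vector vanishes
outside $S$.

The first proposition specializes the familiar description of $W_T$ as a
squared distance to the linearized null.

\textbf{Proposition 1.} \emph{Under Assumption 2, if no coordinate of
$\hat\theta_T$ is zero, then}
\begin{equation}\label{var}
W_T=T\min_{A\alpha=\one}\|\alpha\circ\hat\theta_T\|^2_{\hat V_T}.
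\end{equation}

\textbf{Proposition 2.} \emph{Let Assumptions 1 and 2 hold at a point
$\bar\theta$, null or not, with zero set $S$. Define}
\[
D(v)=\min\big\{\|v+\kappa_1\circ Y+\kappa_2\circ\bar\theta\|_V^2:\
\kappa_1,\kappa_2\in\ker A,\ S\text{ carries }\kappa_1\big\}.
\]

\emph{(a) If $S$ carries a solution $\alpha$, then
$W_T\to_dD(\alpha\circ Y)$.}

\emph{(b) Otherwise $W_T/T\to_dD(\alpha\circ\bar\theta)$ for any solution
$\alpha$, and this limit is almost surely positive.}

The Theorem of Dufour et al.\ (2019) asserts divergence wherever FRALD-T
fails. We do not use it, because the next example shows that the assertion is
too strong.

\textbf{Example 4. FRALD-T fails and the statistic converges.}

\emph{Take $g=(x_1y_1,\,x_1y_2,\,x_2y_1,\,x_2y_2z)'$, so that $\rank A=4$, at
the point where $z=1$ and the other parameters vanish. The lowest degree terms
$x_iy_j$ are linearly independent quadratics whose Jacobian has rank three, so
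FRALD-T fails. Yet the zero set carries the solution $\one_{\{x_1,x_2\}}$.}

Say that two parameters \emph{cross} if one restriction contains both, another
contains the first but not the second, and a third contains the second but not
the first. This is the pattern of $x$ and $y$ in Example 1.

\textbf{Proposition 3.} \emph{(a) If every minimal cut carries a solution,
then $H_0$ is read-once.}

\emph{(b) If $H_0$ is read-once and in standard form, then $\one_S$ is a
solution for every minimal cut $S$. In particular, Assumption 2 holds.}

\emph{(c) A system in standard form with $\rank A=q$ is read-once if and only
if no two parameters cross.}

Let $k$ be the largest size of a minimal cut. Let $\rho<1$ be the largest
canonical correlation between $Y_S$ and the remaining coordinates of $Y$, over
all minimal cuts $S$ (zero if no coordinates remain).

\textbf{Theorem 1.} \emph{Let Assumptions 1 and 2 hold, and let $c>0$.}

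\emph{(a) Suppose that $H_0$ is not read-once. Whichever monomials are used to
express it, there is a minimal cut $S$ such that $W_T$ diverges at rate $T$ at
every point with zero set $S$, for every $V$.}

\emph{(b) Suppose that $H_0$ is read-once and in standard form. Then $W_T$
converges in distribution at every null point, $k\le\rank A$, and}
\begin{equation}\label{bound}
\limsup_{T\to\infty}\Pr(W_T>c)\le\Pr\big(\chi^2_k>(1-\rho^2)c\big).
\end{equation}
\emph{The bound also holds if $\bar\theta$ in Assumption 1 is replaced by any
sequence of null points. If $\rho=0$, it is attained.}

\emph{(c) In case (b), suppose that $q\ge2$ and that some restriction is
non-linear. Then there is a null point at which
$\sup_V\liminf_T\Pr(W_T>c)=1$ for every $c$.}

\textbf{Corollary to Theorem 1.} \emph{For restrictions in standard form with
$\rank A=q$, the statistic diverges at some null point if and only if two
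parameters cross.}

Thus, among such systems, every divergent one contains the pattern of Example
1. For read-once hypotheses in standard form the usual critical values are
valid when $V$ is diagonal.

Part (c) marks the limit of the Pillai--Meng phenomenon. A system in standard
form has a critical value valid at each null point for all $V$ if and only if
it is linear or consists of a single product. The proof of (c) covers
$x=yz=0$ at the origin, where FRALD-T holds. So FRALD-T alone does not give the
$\chi^2_p$ bound stated in Dufour et al.\ (2013, Section 5).

Divergence can be removed by replacing $A\alpha=\one$ in (\ref{var}) with
$A\alpha\ge\one$, as in the extremal length of Duffin (1962). Then $\one_S$ is
admissible for every cut, and the proof of (\ref{bound}) applies whether or not
$H_0$ is read-once.

\section{Size of the Wald test in path models}

A \emph{network} is a finite directed acyclic graph with a source $s$, a sink
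$t\ne s$, $n$ other nodes and $p$ arrows, in which every node and arrow lies on
a directed path from $s$ to $t$. It is \emph{series-parallel} if it can be
built from single arrows by repeatedly joining two networks, either end to end
or by identifying their sources and their sinks.

Each arrow $e$ has a coefficient $\theta_e$, and $H_0$ says that the product
along every directed path from $s$ to $t$ is zero. These restrictions are in
standard form. The arrows with non-zero coefficients divide the nodes into
connected components, \emph{with directions ignored}, which we call
\emph{clusters}. The following hypothesis implies $H_0$:
\[
H^*:\quad s\text{ and }t\text{ lie in different clusters.}
\]
A \emph{potential} is a real function $\phi$ on the nodes with $\phi_s=0$ and
$\phi_t=1$. Put $(\nabla\phi)_e=\phi_j-\phi_i$ for an arrow $e$ from $i$ to $j$.

\textbf{Proposition 4.} \emph{(a) The solutions of $A\alpha=\one$ are exactly
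the vectors $\nabla\phi$. Hence Assumption 2 holds and $\rank A=p-n$.}

\emph{(b) The zero set of $\theta$ carries a solution if and only if $H^*$
holds.}

\emph{(c) $H_0$ and $H^*$ coincide if and only if the network is
series-parallel.}

If $\hat V_T$ is diagonal and $\tau_e$ is the $t$-ratio of $\theta_e$,
Propositions 1 and 4 give
\[
W_T=\min_\phi\sum_e\tau_e^2\,(\nabla\phi)_e^2 .
\]
By Dirichlet's principle (Doyle and Snell, 1984), this is the \emph{effective
conductance} between $s$ and $t$ when arrow $e$ is a resistor with conductance
$\tau_e^2$. Two resistors in series give
$\tau_1^2\tau_2^2/(\tau_1^2+\tau_2^2)$, the square of the statistic of Sobel
(1982). Divergence occurs because current can run against an arrow, while an
effect cannot.

Formula (\ref{ex1}) is the conductance of the parallel pair $x,z$ in series
with the parallel pair $y,w$. That network has a fourth path, $zw$. Its
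equation in $A\alpha=\one$ follows from the other three, so the statistic of
Example 1 also tests $zw=0$, which is not part of the null.

In applications $\hat V_T$ is not diagonal, since regressors are correlated,
and Theorem 1(c) leaves open whether any critical value is valid. To settle
this, take a network without multiple arrows and observations
$X_j\in\mathbb{R}^T$ from the recursive model
\begin{equation}\label{sem}
X_j=\sum_{i\to j}\theta_{ij}X_i+\varepsilon_j,\qquad
\varepsilon_j\sim N(0,\sigma_j^2I_T)\text{ independent},\quad\sigma_j>0.
\end{equation}
If the network has no arrow from $s$ to $t$, the equation for $X_t$ may also
include a direct effect $\delta X_s$, which is estimated but not tested. Each
equation is fitted by least squares, $\hat\sigma_j^2$ is its mean squared
residual, and $\hat V_T$ is the usual estimate, with one block per equation.

A \emph{bond} is a minimal set of arrows whose removal separates $s$ from $t$
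with directions ignored. Let $k^*$ be the largest size of a bond.

\textbf{Theorem 2.} \emph{In model (\ref{sem}), for every network and $c>0$:}

\emph{(a) Where $H^*$ fails, $W_T$ diverges at rate $T$.}

\emph{(b) Where $H^*$ holds, $W_T$ converges in distribution to the effective
conductance between $s$ and $t$ when the non-zero arrows have infinite
conductance and the others have independent $\chi^2_1$ conductances.}

\emph{(c) We have $k^*\le\rank A$ and
$\lim_T\sup_{H^*}\Pr(W_T>c)=\Pr(\chi^2_{k^*}>c)$.}

\emph{(d) Consequently}
\[
\lim_{T\to\infty}\ \sup_{H_0}\Pr(W_T>c)=
\begin{cases}
\Pr(\chi^2_{k^*}>c)&\text{if the network is series-parallel,}\\
1&\text{otherwise.}
\end{cases}
\]
\emph{The suprema range over all coefficients and variances allowed by the
hypothesis, with no compactness restriction.}

The Wald test is thus always an asymptotically valid and consistent test of
$H^*$, and its limit there depends only on which coefficients vanish. In a
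series-parallel network $k^*=k$. This number is one for a single arrow, adds
for networks in parallel, and is the maximum for networks in series.

\textbf{Example 5 (Example 2 continued). Serial mediators.}

\emph{The network of Example 2 is the Wheatstone bridge. When $x=y=0$ and
$zmw\ne0$, the chain $s\to2\leftarrow1\to t$ joins source and sink. With unit
error variances, Proposition 2(b) gives}
\[
\frac{W_T}{T}\to_p\min_{\phi_1,\phi_2}
\big[z^2\phi_2^2+m^2(\phi_2-\phi_1)^2+w^2(1-\phi_1)^2\big]
=\frac1{z^{-2}+m^{-2}+w^{-2}} .
\]
\emph{For $z=m=w=1/2$ the statistic grows like $T/12$, although all three
indirect effects are zero.}

\emph{With $n$ ordered mediators and all forward arrows other than $s\to t$,
the null is a union of $2^n$ maximal subspaces. There is one for each set $C$
of mediators, defined by setting to zero the arrows that leave $C\cup\{s\}$.
Some arrow enters $C\cup\{s\}$ unless $C$ is an initial segment of the order.
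So $W_T$ diverges at almost every point of $2^n-n-1$ of these subspaces.}

\section{Proofs}

We repeatedly use the following fact. If $S$ is a minimal cut and $i\in S$,
some support meets $S$ exactly in $\{i\}$; otherwise $i$ could be dropped. Call
such a support \emph{private} to $i$. The private supports show that the
columns of $A$ indexed by $S$ are linearly independent.

Under Assumption 1, the probability that a coordinate of $\hat\theta_T$ is zero
tends to zero. This is also true along sequences of true values, because the
distribution functions of the normalized coordinates converge uniformly to
continuous limits. We ignore this event.

\textbf{Proof of Proposition 1.}

If $g$ lies in the column space of $G$, then for every generalized inverse
\[
g'(G\hat V_TG')^-g=\min\{\|v\|^2_{\hat V_T}:Gv=g\}.
\]
At a point $\theta$ with no zero coordinate,
$G=\operatorname{diag}(g)\,A\,\operatorname{diag}(\theta)^{-1}$ and no $g_l$
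vanishes. So $Gv=g$ if and only if $v=\alpha\circ\theta$ with $A\alpha=\one$.
$\blacksquare$

\textbf{Proof of Proposition 2.}

Let the columns of $B_1$ be a basis of the vectors in $\ker A$ carried by $S$,
and let those of $B_2$ complete it to a basis of $\ker A$. Put
\[
N_T=[\operatorname{diag}(\sqrt T\hat\theta_T)B_1,\
\operatorname{diag}(\hat\theta_T)B_2],\qquad
N=[\operatorname{diag}(Y)B_1,\ \operatorname{diag}(\bar\theta)B_2].
\]
Then $N_T\to_dN$. The two blocks of $N$ are carried by $S$ and by its
complement. The first has independent columns almost surely. So does the
second, because $S$ carries no non-zero combination of the columns of $B_2$.
Hence $N$ has full column rank almost surely.

The function $F(v,N,U)=\min_u\|v+Nu\|_U^2$ is continuous wherever $N$ has full
column rank and $U$ is positive definite, and $D(v)=F(v,N,V)$. The columns of
$N_T$ span $\{\kappa\circ\hat\theta_T:\kappa\in\ker A\}$. So for any solution
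$\alpha$, (\ref{var}) gives
\[
W_T=T\,F(\alpha\circ\hat\theta_T,N_T,\hat V_T)
=F(\alpha\circ\sqrt T\hat\theta_T,N_T,\hat V_T).
\]
If $S$ carries $\alpha$, then
$\alpha\circ\sqrt T\hat\theta_T\to_d\alpha\circ Y$ jointly with $N_T$, which
proves (a). In all cases $W_T/T\to_dD(\alpha\circ\bar\theta)$. If this limit is
zero, the coordinates outside $S$ show that $S$ carries the solution
$\alpha+\kappa_2$ for some $\kappa_2\in\ker A$. This proves (b). $\blacksquare$

\textbf{Proof of Proposition 3.}

(a) Put $\bar a_i=\max_la_{li}$. Let a minimal cut $S$ carry the solution
$\alpha$. If $P_l\cap S=\{i\}$, then $a_{li}\alpha_i=1$. Every $i\in S$ has
such a support, so $\alpha\ge0$. Each equation of $A\alpha=\one$ then gives
$a_{l'i}\alpha_i\le1$. Therefore
\begin{equation}\label{max}
\alpha_i=1/\bar a_i\ \text{ for }i\in S,\qquad
a_{li}=\bar a_i\ \text{ whenever }P_l\cap S=\{i\}.
\end{equation}
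Now let $P_l$ be a minimal support and $i\in P_l$. No support lies inside
$P_l\setminus\{i\}$, so the complement of that set is a cut. It contains a
minimal cut, which must meet $P_l$ exactly in $\{i\}$. By (\ref{max}),
$a_{li}=\bar a_i$ for all $i\in P_l$. For an arbitrary minimal cut $S$, the
$l$-th equation now reads
\[
1=\sum_{i\in P_l\cap S}a_{li}/\bar a_i=|P_l\cap S|.
\]
By Gurvich's theorem $H_0$ is read-once.

(b) In standard form $(A\one_S)_l=|P_l\cap S|$, which is one by Gurvich's
theorem.

(c) If $H_0$ is not read-once, some support shares two elements $i,j$ with a
minimal cut. That support and the supports private to $i$ and to $j$ show that
$i$ and $j$ cross.

Conversely, suppose that $H_0$ is read-once and that $i,j$ cross. The standard
form is built from single parameters by combining systems in disjoint sets of
parameters. An ``and'' takes their union and an ``or'' takes all pairwise
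products. Consider the step that first brings $i$ and $j$ together. The
intersection of a final support with the parameters of this step is either
empty or a support produced by the step.

Some support contains both $i$ and $j$, so the step takes products. Some
support contains $j$ but not $i$, so the factor containing $i$ has two distinct
supports $P,P'$. Likewise the other factor has two distinct supports $Q,Q'$.
The later steps extend $P\cup Q$, $P'\cup Q'$, $P\cup Q'$ and $P'\cup Q$, by a
common set, to four distinct final supports. The first two of the corresponding
rows of $A$ have the same sum as the last two. This contradicts $\rank A=q$.
$\blacksquare$

\textbf{Proof of Theorem 1 and its Corollary.}

(a) By Proposition 3(a), some minimal cut carries no solution. Apply
Proposition 2(b).

(b) Convergence follows from Propositions 3(b) and 2(a). The columns indexed by
a minimal cut are independent, so $k\le\rank A$. Any sequence of null points
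splits into finitely many subsequences, each vanishing on a fixed minimal cut
$S$. Along such a subsequence, taking $\alpha=\one_S$ in (\ref{var}) gives
\[
W_T\le\|\one_S\circ\sqrt T\hat\theta_T\|^2_{\hat V_T}\to_d
Y_S'(V^{-1})_{SS}Y_S\le\frac{Y_S'(V_{SS})^{-1}Y_S}{1-\rho^2}.
\]
The last inequality holds because the inverse of $(V^{-1})_{SS}$ is the
covariance of $Y_S$ given the other coordinates, which is at least
$(1-\rho^2)V_{SS}$. The numerator is $\chi^2_{|S|}$, and (\ref{bound}) follows.

Let $\rho=0$, and let the zero set of $\bar\theta$ be a minimal cut $S$ of size
$k$. In $D(\one_S\circ Y)$ we have $\kappa_1=0$ by independence of the columns,
and $\kappa_2\circ\bar\theta$ is orthogonal to $\one_S\circ Y$ for
$\|\cdot\|_V$. So the limit is $Y_S'(V_{SS})^{-1}Y_S\sim\chi^2_k$.

(c) There are a null point, with zero set $S$, and supports $P,Q$ for which
$n_1=|P\cap S|$ and $n_2=|Q\cap S|$ differ. If two supports have different
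sizes, take $\bar\theta=0$. Otherwise all supports have the same size, at least
two, and we take $\bar\theta=\one_{\{i\}}$ with $i\in P\setminus Q$.

Put $h=\one_{P\cap S}/n_1-\one_{Q\cap S}/n_2$ and $u_i=h_i/Y_i$. Every vector
$v$ in the minimum defining $D(\alpha\circ Y)$ agrees on $S$ with
$\tilde\alpha\circ Y$, for a solution $\tilde\alpha$ carried by $S$. Hence
$u'v=1/n_1-1/n_2$, and the Cauchy--Schwarz inequality gives
\[
D(\alpha\circ Y)\ge(1/n_1-1/n_2)^2/(u'Vu).
\]
Take $V=\one\one'+\epsilon^2I$ and $Y=\xi\one+\epsilon Z$, with $\xi$ and $Z$
independent standard normal. Since $\sum_ih_i=0$,
\[
u'Vu=\Big(\sum_ih_i/Y_i\Big)^2+\epsilon^2\sum_ih_i^2/Y_i^2\to0
\]
almost surely as $\epsilon\to0$. Therefore
$\liminf_T\Pr(W_T>c)\ge\Pr(D(\alpha\circ Y)>c)\to1$.

The Corollary follows from (a), (b) and Proposition 3(c). $\blacksquare$

\textbf{Proof of Proposition 4.}

(a) Each $\nabla\phi$ sums to one along every directed path from $s$ to $t$.
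Conversely, let $\alpha$ be a solution. The graph is acyclic, so two directed
paths from $s$ to a node $j$ can be continued to $t$ by the same path. Hence
$\alpha$ has the same sum along both. Calling this sum $\phi_j$ defines a
potential with $\alpha=\nabla\phi$. Distinct potentials give distinct
solutions, so $\ker A$ has dimension $n$.

(b) The zero set carries $\nabla\phi$ if and only if $\phi$ is constant on each
cluster. Such a potential exists exactly when $H^*$ holds.

(c) Joining networks in series combines their hypotheses by ``or'', and joining
them in parallel combines them by ``and''. So a series-parallel network has a
read-once $H_0$. Then $H_0$ implies $H^*$, by Proposition 3(b) and part (b).

For the converse we use the theorem of Duffin (1965), in the directed form
given by Valdes et al.\ (1982). A network that is not series-parallel has four
distinct nodes $j_1,\dots,j_4$ and five directed paths
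\[
j_1\leadsto j_2,\quad j_1\leadsto j_3,\quad j_2\leadsto j_3,\quad
j_2\leadsto j_4,\quad j_3\leadsto j_4
\]
that meet only at common endpoints. Add directed paths $s\leadsto j_1$ and
$j_4\leadsto t$, possibly of length zero. By acyclicity they create no further
intersections. Give coefficient one to the arrows of $s\leadsto j_1$,
$j_1\leadsto j_3$, $j_2\leadsto j_3$, $j_2\leadsto j_4$ and $j_4\leadsto t$,
and zero to all others. Following non-zero arrows from $s$, we stop at
$j_3\ne t$, so $H_0$ holds. But $s$ and $t$ lie in the same cluster.
$\blacksquare$

\textbf{Proof of Theorem 2.}

For an arrow $i\to j$ put $R_{ij}=X_i$, with one exception: if $j=t$ and a
direct effect is fitted, $R_{it}$ is the residual of $X_i$ on $X_s$. Block $j$
of $\hat V_T^{-1}$ has entries $R_{ij}'R_{i'j}/(T\hat\sigma_j^2)$. The
likelihood factors over the equations, so standard least squares theory gives
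Assumption 1. For large $T$, Propositions 1 and 4 give, almost surely,
\begin{equation}\label{ols}
W_T=\min_\phi\sum_j\hat\sigma_j^{-2}
\Big|\sum_{i\to j}(\phi_j-\phi_i)\hat\theta_{ij}R_{ij}\Big|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

(a) Combine Propositions 4(b) and 2(b).

(b) Each $X_i$ with $i\ne t$ is a linear combination of the errors in its own
cluster, and $X_t$ is never a regressor. So regressors from different clusters
are independent. This remains true after their population projections on $X_s$
are subtracted, since only those in the cluster of $s$ change. Group the arrows
according to their head $j$ and the cluster $C$ of their tail. Then $V^{-1}$,
and hence $V$, is block diagonal with respect to these groups.

By Propositions 2(a) and 4, the limit of $W_T$ is the minimum of
$\|\nabla\phi\circ Y+\kappa\circ\bar\theta\|_V^2$ over $\kappa\in\ker A$ and
over potentials that are constant on clusters. The vector
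$\kappa\circ\bar\theta$ is carried by the groups with $j\in C$, and
$\nabla\phi\circ Y$ by the other groups. So $\kappa=0$ is optimal.

On the group $(j,C)$ the vector $\nabla\phi$ is constant. The group therefore
contributes $(\phi_j-\phi_C)^2$ times a chi-square variable that does not
depend on $\phi$, with one degree of freedom per arrow. These variables are
independent across groups. Hence the limit is distributed as
$\min_\phi\sum_e\xi_e(\nabla\phi)_e^2$, with independent $\xi_e\sim\chi_1^2$
and $\phi$ constant on clusters. This is the stated conductance.

(c) Under $H^*$ the coefficients vanish on some bond $S$. After $S$ is removed,
let $C_0$ and $C_1$ be the components of $s$ and $t$. By minimality every arrow
of $S$ joins $C_0$ and $C_1$, in one direction or the other. The network is
connected, so there is no third component. The two components have $n+2$ nodes
and therefore contain at least $n$ arrows. Thus $|S|\le p-n=\rank A$.

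Let $k_j$ be the number of arrows of $S$ with head $j$, and let $u_j$ be the
sum of $\hat\theta_{ij}R_{ij}$ over them. Taking $\phi=\one_{C_1}$ in
(\ref{ols}) gives
\begin{equation}\label{cut}
W_T\le\sum_j|u_j|^2/\hat\sigma_j^2 .
\end{equation}
Let $\Pi_j$ be the projection on the other regressors of equation $j$,
including $X_s$ if it enters as a direct effect. Put
$Q_j=|(I-\Pi_j)u_j|^2/\sigma_j^2$. This is the normalized sum of squares for
$k_j$ true zero restrictions in a Gaussian regression. Order the nodes so that
all arrows point forward. Given the earlier variables, $Q_j$ is
$\chi^2_{k_j}$, and it does not involve later variables. So the $Q_j$ are
independent and $\sum_jQ_j\sim\chi^2_{|S|}$ exactly.

It remains to show that $\Pi_ju_j$ is uniformly negligible. Let $L_0$ and $L_1$
be the spans of the $X_i$ for $i\in C_0$ and for $i\in C_1\setminus\{t\}$. The
coefficients on $S$ vanish, so these are also the spans of the corresponding
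$\varepsilon_i$. Let $r$ be the largest cosine between a vector of $L_0$ and a
vector of $L_1$, with $r=0$ if $L_1=\{0\}$. Its distribution involves no
unknown parameter, and $r\to_p0$ by the law of large numbers. We claim that
\begin{equation}\label{angle}
|\Pi_ju_j|^2\le\eta\,|u_j|^2,\qquad\eta=r^2/(1-r^2).
\end{equation}
In an equation without a direct effect, $u_j$ lies in one of $L_0,L_1$ and the
other regressors lie in the other, so the claim holds even with $r^2$ in place
of $\eta$. With a direct effect, $u_t$ lies in $L_0$ and is orthogonal to
$X_s$. Any $v$ in the range of $\Pi_t$ has the form $bX_s+v_1$ with
$v_1\in L_1$. Then $|u_t'v|\le r|u_t||v_1|$ and $|v|^2\ge(1-r^2)|v_1|^2$, which
proves (\ref{angle}).

On the event $\eta<1$, (\ref{cut}) and (\ref{angle}) give
\[
W_T\le\frac{\max_{j\ne s}\sigma_j^2/\hat\sigma_j^2}{1-\eta}\ \sum_jQ_j .
\]
If equation $j$ has $d_j$ regressors, then
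$T\hat\sigma_j^2/\sigma_j^2\sim\chi^2_{T-d_j}$. So the first factor tends to
one in probability, uniformly in the parameters. There are finitely many bonds,
and therefore
\[
\limsup_T\ \sup_{H^*}\Pr(W_T>c)\le\Pr(\chi^2_{k^*}>c).
\]
At a point whose zero set is a largest bond, the clusters are $C_0$ and $C_1$,
and (b) gives the limit $\chi^2_{k^*}$. This proves (c).

(d) For a series-parallel network $H_0=H^*$ by Proposition 4(c), and (c)
applies. For any other network some point satisfies $H_0$ but not $H^*$, and at
that point $\Pr(W_T>c)\to1$ by (a). $\blacksquare$

\begin{thebibliography}{99}

\bibitem{ds} Doyle, P.G. and J.L. Snell, 1984, Random Walks and Electric
Networks, Mathematical Association of America, Washington.

\bibitem{dx} Drton, M. and H. Xiao, 2016, Wald tests of singular hypotheses,
Bernoulli 22, 38--59.

\bibitem{d62} Duffin, R.J., 1962, The extremal length of a network, Journal of
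Mathematical Analysis and Applications 5, 200--215.

\bibitem{d65} Duffin, R.J., 1965, Topology of series-parallel networks, Journal
of Mathematical Analysis and Applications 10, 303--318.

\bibitem{drz13} Dufour, J.-M., Renault, E. and V. Zinde-Walsh, 2013, Wald tests
when restrictions are locally singular, arXiv:1312.0569.

\bibitem{drz19} Dufour, J.-M., Renault, E. and V. Zinde-Walsh, 2019, A
technical note on divergence of the Wald statistic, arXiv:1906.05951.

\bibitem{drz25} Dufour, J.-M., Renault, E. and V. Zinde-Walsh, 2025, Wald tests
when restrictions are locally singular, Annals of Statistics 53, 457--476.

\bibitem{gl} Glonek, G.F.V., 1993, On the behaviour of Wald statistics for the
disjunction of two regular hypotheses, Journal of the Royal Statistical Society
B 55, 749--755.

\bibitem{gu} Gurvich, V.A., 1977, On repetition-free Boolean functions, Uspekhi
Matematicheskikh Nauk 32(1), 183--184.

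\bibitem{ha} Hayes, A.F., 2013, Introduction to Mediation, Moderation, and
Conditional Process Analysis, Guilford Press, New York.

\bibitem{kl} Karchmer, M., Linial, N., Newman, I., Saks, M. and A. Wigderson,
1993, Combinatorial characterization of read-once formulae, Discrete
Mathematics 114, 275--282.

\bibitem{pm} Pillai, N.S. and X.-L. Meng, 2016, An unexpected encounter with
Cauchy and L\'evy, Annals of Statistics 44, 2089--2097.

\bibitem{so} Sobel, M.E., 1982, Asymptotic confidence intervals for indirect
effects in structural equation models, Sociological Methodology 13, 290--312.

\bibitem{vtl} Valdes, J., Tarjan, R.E. and E.L. Lawler, 1982, The recognition
of series parallel digraphs, SIAM Journal on Computing 11, 298--313.

\end{thebibliography}
\end{document}
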